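# Limits and Speed of Strongly Convergent Methods with Prescribed Real Coefficients for Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations built from operator evaluations and linear combinations with prescribed real coefficients. No condition is placed on the signs, sizes or sums of the coefficients, or on the length of the memory. Suppose that the evaluation points of such a method converge strongly to a solution for every unconstrained variational inequality whose operator is $L$-Lipschitz, completely continuous and pseudomonotone with respect to its nonempty solution set. We prove that, as the step size tends to zero, the limit tends to the solution nearest to a fixed multiple of the starting point. We also prove that the errors at the evaluation points are not summable on the scalar equation $\mu(x-1)=0$, started at $0$, for any sufficiently small $\mu>0$. In contrast, an extragradient method with an adaptive non-convex combination converges strongly under the usual assumptions, and linearly under an error bound. As an application, we show that coefficients which give strong convergence for projections onto convergent outer approximations always produce the projection of an explicit anchor, up to a uniformly small error.

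*Keywords.* Equilibrium problem; non-convex combination; strong convergence; minimum-norm solution; fixed point.

## 1. Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space. Given a nonempty closed convex set $C\subset H$ and a bifunction $f$ on $C\times C$ that vanishes on the diagonal, the equilibrium problem asks for a point of

$$EP(f,C)=\{z\in C: f(z,y)\ge 0\ \text{ for all } y\in C\}.$$

In 2008, Tran et al. [1] studied the extragradient step

$$\begin{cases}
y_n=\operatorname{argmin}_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|y-x_n\|^2\},\\
t_n=\operatorname{argmin}_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|y-x_n\|^2\},
\end{cases}\tag{1.1}$$

followed by $x_{n+1}=t_n$. To obtain norm convergence in $H$, one usually adds a Halpern or viscosity term [2, 3] or a hybrid projection [4].

In 2019, Wang, Zhang, Ping, Cho and Guo [5] sought an alternative to these devices and proposed the non-convex combination

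$$x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n],\tag{1.2}$$

where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\gamma_n>0$. They proved strong convergence to the minimum-norm solution. Their experiments favoured rapidly decreasing $\alpha_n$, a choice limited by the divergence condition. Cheval et al. [6] later showed that the closely related Tikhonov–Mann iteration is a modified Halpern iteration in other variables.

Can some other non-convex combination behave differently? One might use negative weights, several inertial terms, or the whole history, in the hope of selecting another solution or avoiding the slowly vanishing term.

To formulate the question, take $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$. Every subproblem in (1.1) then has a solution of the form $q-\lambda F(p)$. List all the points at which a method evaluates $F$ as $x_1,x_2,\dots$. If its coefficients are fixed in advance and its starting point is $x_0$, then

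$$x_n=\beta_nx_0-\sum_{k=1}^{n-1}h_{nk}F(x_k),\qquad n\ge1,\tag{1.3}$$

for some real numbers $\beta_n,h_{nk}$. We allow these numbers to be arbitrary.

Let $\mathcal P_L$ be the class of operators $F$ such that

- **(P1)** $S=F^{-1}(0)$ is nonempty, and $\langle F(x),x-z\rangle\ge0$ for all $x$ and all $z\in S$;
- **(P2)** $F$ is $L$-Lipschitz;
- **(P3)** $F$ is completely continuous, that is, it maps weakly convergent sequences to strongly convergent ones.

Condition (P1) is pseudomonotonicity with respect to the solution set; see [7, 8]. It is the only consequence of pseudomonotonicity needed in the proofs of [5]. Conditions (P2) and (P3) give the other assumptions of [5].

**Definition 1.1** The method (1.3) is *strongly convergent* if there is $L>0$ such that, for every $F\in\mathcal P_L$ on $H$ and every $x_0\in H$, the sequence $\{x_n\}$ converges in norm to a zero of $F$.

For such a method, the choice $F=0$ shows that $\beta=\lim\beta_n$ exists. We prove the following results.

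1. The limit obtained for $\lambda F$ tends to $P_S(\beta x_0)$ as $\lambda\downarrow0$ (Theorem 3.1). If the limit depends only on $x_0$ and $S$, it equals $P_S(\beta x_0)$.
2. For $F(x)=\mu(x-1)$ on $\mathbb R$ and $x_0=0$, one has $\sum|x_n-1|=\infty$ for all sufficiently small $\mu>0$ (Theorem 3.2).
3. An adaptive non-convex combination retains strong convergence and converges linearly under an error bound (Theorem 3.3).
4. Under an analogous convergence hypothesis for sequences of projections, the limit is identified without a small step size (Theorem 4.1).

Earlier necessity results that we know concern particular iterations. Halpern [2] showed that a divergent parameter sum is necessary for his method. Failure of strong convergence was established for averaged iterations [9], the proximal point method [10], alternating projections [11], and recently for Cesàro means of firmly nonexpansive iterates [12] and FISTA [13]. Combettes and Glaudin [14] gave sufficient convergence conditions for iterations on the affine hull of the orbit. Vernimmen and Glineur [15] proved worst-case gradient-norm lower bounds for nonadaptive methods with signed coefficients. Here the limit and the speed on a fixed problem are deduced from strong convergence itself, with no positivity or stability assumption.

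Our main tool is to add a coordinate to a given problem. The nonnegative quantity $\langle F(x),x-z\rangle$ can pay for a force in the new coordinate while the old orbit remains unchanged. Convergence on the enlarged problems then restricts the coefficients.

Two restrictions should be kept in mind. Definition 1.1 concerns all evaluation points, rather than a separate output sequence. It also uses (P1), so we make no claim for methods known to converge only on the smaller classes of monotone or pseudomonotone operators.

## 2. Preliminaries

All auxiliary Hilbert spaces are real and separable, and weak continuity is understood sequentially. A strongly convergent method converges on $\mathcal P_L$ in every such space $E$, because $F$ can be replaced by $F\oplus0$ on $E\times\ell^2\cong H$.

The sequence generated by (1.3) is called the *orbit*. A point $z$ is a *Minty point* of an operator $G$ if the *slack*

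$$s(\xi)=\langle G(\xi),\xi-z\rangle$$

is nonnegative for every $\xi$. Minty points form a closed convex set. If $G$ is continuous, they are zeros of $G$: take $\xi=z-tG(z)$ and let $t\downarrow0$. In particular, $S$ in (P1) is closed and convex.

We use two operations.

*Dilation* by $a>0$ replaces $G$ by $aG(\cdot/a)$. It multiplies the starting point, the orbit and the Minty points by $a$, and the slack along the orbit by $a^2$. The Lipschitz constant is unchanged.

The *direct sum* of uniformly Lipschitz operators $G_j$, with square-summable starting points and Minty points, acts coordinatewise. Its orbit is computed coordinatewise, and the slacks add. Suppose that every $G_j$ is completely continuous. Then so is the sum if it is finite, if the Lipschitz constants tend to zero, or if $\sum_j\sup\|G_j\|^2<\infty$. Indeed, finite partial sums then approximate it uniformly on bounded sets.

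**Lemma 2.1** *Let $G$ be completely continuous and $l$-Lipschitz. Let $Z$ be a nonempty bounded closed convex set of Minty points of $G$. Let $Y$ be a nonempty bounded set such that every zero of $G$ in its weak closure belongs to $Z$. For each $\eta>0$, there is $F\in\mathcal P_{l+\eta}$ with zero set $Z$ and $F=G$ on $Y$.*

*Proof.* Take a compact injective self-adjoint operator $J$ with $\|J\|\le1$. The set $JZ$ is compact and convex. Put

$$q(x)=Jx-P_{JZ}Jx,\qquad d(x)=\min\{1,\operatorname{dist}(Jx,JY)\},$$

$$F(x)=G(x)+\frac\eta2\,d(x)\frac{Jq(x)}{\max\{1,\|q(x)\|\}}.$$

The added term is completely continuous, $\eta$-Lipschitz and zero on $Y$. For $z\in Z$, we have $\langle Jq(x),x-z\rangle\ge\|q(x)\|^2$. Thus $Z$ consists of Minty points of $F$, and $F(x)=0$ implies $q(x)=0$ or $d(x)=0$. In the first case $x\in Z$. In the second, $x$ is in the weak closure of $Y$ and $G(x)=0$, so again $x\in Z$. □

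**Lemma 2.2** *Suppose that $\{\xi_n\}$ converges strongly and that real numbers $\sigma_n$ satisfy $|\sigma_n-\sigma_m|\le\eta\|\xi_n-\xi_m\|$. Then there is a weakly continuous $\eta$-Lipschitz function $\varphi$ with $\varphi(\xi_n)=\sigma_n$.*

*Proof.* The closed convex hull $Q$ of the sequence is compact. The map $P_Q$ is completely continuous, as one sees by passing to the limit in its variational inequality along strongly convergent subsequences of projections. Use McShane's formula

$$\varphi(\xi)=\inf_n\{\sigma_n+\eta\|P_Q\xi-\xi_n\|\}.\qquad\square$$

The following spiral is a familiar device; compare [9, 11].

**Lemma 2.3** *There are $\zeta_0,\zeta_1,\dots$ in the unit ball of $\ell^2$, unit vectors $v_j$ and numbers $\delta_j>0$ such that*

$$\zeta_j-\zeta_{j-1}=\delta_jv_j,\qquad \langle v_j,\zeta_j\rangle=0,\qquad \sum_j\delta_j^2\le1,$$

*and $\zeta_j\rightharpoonup0$ while $\inf_j\|\zeta_j\|>0$.*

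*Proof.* Start at the first vector of an orthonormal basis. At stage $m\ge1$, turn a line from the $m$-th axis to the next in $2^m$ equal steps, projecting the current point onto each new line. The squares of all the angles are summable, so the product of their cosines is positive. The points are weakly null, and $\delta_j^2=\|\zeta_{j-1}\|^2-\|\zeta_j\|^2$. □

For Theorem 3.3 we use the assumptions of [5]:

- **(A1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- **(A2)** $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for some $c_1,c_2>0$;
- **(A3)** every $f(x,\cdot)$ is convex and subdifferentiable;
- **(A4)** $f$ is jointly weakly continuous.

Under these assumptions, $EP(f,C)$ is closed and convex.

**Lemma 2.4** ([1], [5, Lemma 2.1]) *Assume* (A1)–(A4) *and $EP(f,C)\neq\emptyset$. For $x_n,v\in C$ and $z\in EP(f,C)$, the points in* (1.1) *satisfy*

$$\lambda_n[f(x_n,v)-f(x_n,y_n)]\ge\langle y_n-x_n,y_n-v\rangle,$$

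$$\|t_n-z\|^2\le\|x_n-z\|^2-(1-2\lambda_nc_1)\|x_n-y_n\|^2-(1-2\lambda_nc_2)\|y_n-t_n\|^2.$$

## 3. Main results

Fix a strongly convergent method (1.3), with constant $L$. For a real sequence $\sigma$, write

$$(A\sigma)_n=\sum_{k<n}h_{nk}\sigma_k,\qquad \Lambda\sigma=\lim_n(A\sigma)_n,$$

whenever the limit exists.

The scalar operator $\xi\mapsto\mu(\xi-1)$, started at $0$, will be called a *timer*. Write its orbit as $1-p_n(\mu)$. Each $p_n$ is a polynomial with $p_n(0)=1$, and $p_n(\mu)\to0$ for $0<\mu\le L$. Thus a timer with small $\mu$ stays near $0$ for as long as we wish, and eventually approaches $1$.

**Lemma 3.1** *There are $L_0\in(0,L/2]$ and $M\ge1$ with the following properties. Let $G$ be completely continuous and $\eta$-Lipschitz on $E$, where $0<\eta\le L_0$. Let $z$ be a Minty point and $\{\xi_n\}$ the orbit from $\xi_0$.*

(a) *Given $N$ and $\varepsilon>0$, there is an operator in $\mathcal P_{2\eta}$ on $E\times\ell^2$ with a single zero $(z,b)$, where $\|b\|\le\varepsilon$. For $n\le N$, its orbit from $(\xi_0,0)$ has first component $\xi_n$ and slack at least $s(\xi_n)$.*

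(b) *$\|\xi_n\|\le M(\|\xi_0\|+\|z\|)$ for all $n$.*

(c) *If all weak cluster points of $\{\xi_n\}$ are Minty points, then $\{\xi_n\}$ converges strongly.*

*Proof.* Let $W(\omega)=(\mu_i(\omega_i-b_i))_i$ on $\ell^2$, where $0<\mu_i\le\eta$, $\mu_i\to0$, all $b_i\ne0$, and $\|b\|\le\varepsilon$. Its orbit from $0$ is $\omega_n=(b_i(1-p_n(\mu_i)))_i$, which never equals $b$. Hence no point of the orbit of $G\oplus W$ is a zero. Lemma 2.1, applied to the first $N$ points and $Z=\{(z,b)\}$, proves (a) for every $\eta$.

Next, for some $j$, the bound in (b) holds with $M=4^j$ for all members of $\mathcal P_{L/j}$ having a single zero. Otherwise, choose a counterexample for each $j$ and dilate it so that $\|\xi_0\|+\|z\|=2^{-j}$. This is possible because the orbit is zero when $\xi_0=z=0$. The direct sum belongs to $\mathcal P_L$ and has an unbounded orbit, a contradiction. Put $L_0=L/(2j)$. Now (b) follows from (a), since $N$ and $\varepsilon$ are arbitrary.

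For (c), note that $\omega_n\to b$. Apply Lemma 2.1 to $G\oplus W$, taking its whole orbit as $Y$ and the closed convex hull of its weak cluster points as $Z$. The resulting member of $\mathcal P_L$ has the same orbit. □

For $0<\eta\le L_0$ and $B\ge1$, an *$(\eta,B)$-system* is a triple $(G,\xi_0,z)$ as in Lemma 3.1 such that $\|\xi_0\|+\|z\|\le B$ and the orbit converges strongly. It is *settled* if the limit is $z$. A real sequence $\sigma$ is *$(\eta,B)$-controlled* by the system if

$$|\sigma_n|\le s(\xi_n),\qquad |\sigma_n-\sigma_m|\le\eta\|\xi_n-\xi_m\|\quad\text{for all } n,m.\tag{3.1}$$

By Lemma 3.1(b) and dominated convergence, the direct sums described in Section 2 are settled when their summands are settled.

Put $r=2MB$. The orbit lies in the ball of radius $r$ about $z$, where $s\le\eta r^2$. On the ball of radius $2r$, the function $s$ is $4\eta r$-Lipschitz. Below, $K$ denotes a constant depending only on $B$ and $M$; its value may change.

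**Lemma 3.2** *Let $\sigma$ be $(\eta,B)$-controlled. There is a weakly continuous function $\Phi:E\times\mathbb R\to\mathbb R$, bounded in absolute value by $K\eta$ and $K\eta$-Lipschitz, such that*

$$\max\{1,|t|\}\,|\Phi(\xi,t)|\le s(\xi),\tag{3.2}$$

$$\Phi(\xi_n,t)=\sigma_n\quad\text{whenever}\quad\max\{1,|t|\}\,|\sigma_n|\le s(\xi_n).\tag{3.3}$$

*If $\eta$ is sufficiently small in terms of $B$, then $|(A\sigma)_n|\le2M^2B^2$. If, in addition, the system is settled, then $\Lambda\sigma$ exists.*

*Proof.* Define

$$\bar s(\xi)=\min\Big\{\eta r^2,\ \inf_y\big(s(y)+4\eta r\|\xi-y\|\big)\Big\}.$$

This function is $4\eta r$-Lipschitz and satisfies $0\le\bar s\le s$. By the bounds preceding the lemma, it equals $s$ on the ball of radius $r$ about $z$.

It is also weakly continuous. Indeed, $s$ is weakly continuous. If $\xi^i\rightharpoonup\xi$, the test points $y+\xi^i-\xi$ give upper semicontinuity of the infimum. Approximate minimizers are bounded, and their weakly convergent subsequences give lower semicontinuity.

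Take $\varphi$ from Lemma 2.2. Let $\Phi(\xi,t)$ be the projection of $\varphi(\xi)$ onto the interval with endpoints $\pm\bar s(\xi)/\max\{1,|t|\}$. It has all the stated properties.

Put $\rho=MB$ and consider

$$\widetilde G(\xi,w)=\Big(G(\xi),\,-\frac1{2\rho}\Phi(\xi,w/\rho)\Big),$$

started at $(\xi_0,0)$. This operator is completely continuous, and it is $L_0$-Lipschitz for small $\eta$. By (3.2), every $(z,w^*)$ with $|w^*|\le\rho$ is a Minty point. Lemma 3.1(b), used with $w^*=0$, gives $|w_n|\le\rho$. Hence (3.3) yields $w_n=(A\sigma)_n/(2\rho)$, which proves the bound. If $\xi_n\to z$, Lemma 3.1(c) proves convergence. □

An *$\eta$-switch* is a sequence

$$\theta_n=\min\{1,(3u_n-1)_+\},$$

where $\{u_n\}$ is the orbit of a timer with $0<\mu\le\eta$. Every switch eventually equals $1$, and a switch can be chosen to vanish on any given initial interval.

If $\sigma$ is $(\eta,B)$-controlled, adding the timer as a direct summand shows that $\theta\sigma$ and $(1-\theta)\sigma$ are $(K\eta,B+1)$-controlled for small $\eta$. A settled system remains settled. We treat these two parts of $\sigma$ separately.

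**Lemma 3.3** *Given $B\ge1$ and $\varepsilon>0$, the following hold for all sufficiently small $\eta$ and every $(\eta,B)$-controlled sequence $\sigma$.*

(a) *If the system is settled, some $\eta$-switch satisfies $|\Lambda(\theta\sigma)|\le\varepsilon$.*

(b) *If $\sigma\ge0$, some $\eta$-switch satisfies $\limsup_n(A(\theta\sigma))_n\ge-\varepsilon$.*

*Proof.* (a) Here $\sigma_n\to0$, and all the limits $\Lambda(\theta\sigma)$ exist. Suppose that they all exceed $\varepsilon$ in absolute value.

Choose successively integers $N_1<N_2<\cdots$ and $(\eta/j)$-switches $\theta^j$ such that

$$\theta^j_n=0\ \ (n\le N_j),\qquad \theta^j_n=1\ \ (n\ge N_{j+1}),\qquad |\sigma_n|\le\eta4^{-j}\ \ (n\ge N_j).$$

Writing $\Theta^j=\sum_{i\le j}(-1)^{i+1}\theta^i$, we also take $N_{j+1}$ so large that

$$|(A(\Theta^j\sigma))_{N_{j+1}}-\Lambda(\Theta^j\sigma)|\le1/j.\tag{3.4}$$

The pointwise limit $\Theta$ of $\Theta^j$ takes values in $[0,1]$.

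Add all the timers to the system, dilating the $j$-th by $2^{-j}$. If $n<m$ and $\theta^j_n\ne\theta^j_m$, then $m>N_j$. Therefore

$$|\Theta_n\sigma_n-\Theta_m\sigma_m|\le|\sigma_n-\sigma_m|+3\eta\sum_j2^{-j}\,\big|2^{-j}(u^j_n-u^j_m)\big|.$$

Thus $\Theta\sigma$ is $(4\eta,B+1)$-controlled by a settled system, and $A(\Theta\sigma)$ converges. At time $N_{j+1}$ it agrees with $A(\Theta^j\sigma)$. By (3.4), the numbers $\Lambda(\Theta^j\sigma)$ converge. Consecutive ones differ by more than $\varepsilon$, a contradiction.

(b) Put $K_1=2M^2(B+1)^2$, so that $|(A(\theta\sigma))_n|\le K_1$ for every $\eta$-switch. Fix an integer $m$ with

$$m\varepsilon>M(B+\sqrt m+K_1+1).\tag{3.5}$$

If the assertion fails, there are switches $\theta^1,\dots,\theta^m$ and integers $N_1<\dots<N_{m+1}$ such that $\theta^j_n=0$ for $n\le N_j$ and $(A(\theta^j\sigma))_n\le-\varepsilon$ for $n\ge N_{j+1}$. For $\tau=\sum_j\theta^j\sigma$, it follows that

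$$(A\tau)_n\le K_1\ \text{ for all } n,\qquad (A\tau)_n\le-m\varepsilon\ \text{ for } n\ge N_{m+1}.$$

Add the $m$ timers to the system. We have $0\le\tau_n\le Km\eta$. Lemma 2.2 gives a nonnegative, weakly continuous, $Km\eta$-Lipschitz function $\varphi$ taking the values $\tau_n$ along the enlarged orbit. Add a scalar coordinate $w$, started at $0$, with operator component

$$-\min\{\varphi(\xi),\,Km\eta\,(K_1+1-w)_+\}.$$

Then $(z,1,\dots,1,K_1+1)$ is a Minty point, and induction gives $w_n=(A\tau)_n$. For small $\eta$, the whole operator is $L_0$-Lipschitz. Lemma 3.1(b) contradicts (3.5). □

The next lemma says that arbitrarily weak forces cannot produce a fixed displacement while also tolerating the displacements produced before and after them.

**Lemma 3.4** *Let $\mathcal E$ be either $c_0$ or $\ell^1$. There is no $B\ge1$ with the following property: for all $\eta\in(0,L_0]$, $R>0$ and nonnegative $e\in\mathcal E$, one can find*

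(i) *a settled $(\eta,B)$-system;*

(ii) *a weakly continuous $\eta$-Lipschitz function $\Phi$ with $|\Phi|\le\eta$ and $t\Phi(\xi,t)\le s(\xi)$;*

(iii) *a real sequence $\sigma$ with $|(A\sigma)_n|\le B$ and $A\sigma-1\in\mathcal E$;*

(iv) *positive numbers $\tau_n$, with $\tau_n\ge R$ for large $n$, such that*

$$\Phi(\xi_n,t)=\sigma_n\quad\text{whenever}\quad|t-((A\sigma)_n-1)|\le e_n+\tau_n.$$

*Proof.* Suppose that $B$ exists, and take the spiral of Lemma 2.3. We choose data (i)–(iv) and increasing integers $N_j$ successively, starting with $N_0=0$. Write $D^j=A\sigma^j$. At stage $j$ use

$$e^j=\delta_j^{-1}\sum_{i<j}\delta_i|D^i-1|,\qquad R_j=(B+4)/\delta_j.$$

Since $|\sigma^j_n|\le\eta_j$, we can take $\eta_j\le2^{-j-1}L_0$ so small that

$$\delta_j|D^j_n|\le2^{-j}\min\{1,\delta_i\tau^i_n\}\qquad(i<j,\ n\le N_{j-1}).\tag{3.6}$$

Then choose $N_j$ so that

$$\tau^j_n\ge R_j,\qquad\sum_{i\le j}\delta_i|D^i_n-1|\le2^{-j}\qquad(n\ge N_j).\tag{3.7}$$

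Form the direct sum of the systems, dilating the $j$-th by $\delta_j$, and denote its variable by $(X^j)_j$. Add a variable $w\in\ell^2$, started at $0$, with operator component

$$-\sum_j\delta_j\Phi_j\big(X^j/\delta_j,\,t_j(w)\big)v_j,\qquad t_j(w)=\frac{\langle v_j,w+\zeta_0\rangle}{\delta_j}.$$

This series converges uniformly, and its $j$-th term is $\eta_j$-Lipschitz. The whole operator is therefore completely continuous and $L_0$-Lipschitz. The point $z^*=((\delta_jz_j)_j,-\zeta_0)$ is a Minty point, because its slack is $\sum_j\delta_j^2(s_j-t_j\Phi_j)\ge0$.

We claim that the last component of the orbit is

$$w_n=\sum_j\delta_jD^j_nv_j.\tag{3.8}$$

For the vectors defined by (3.8), put $\rho_{jn}=\sum_{i>j}\delta_iD^i_nv_i$. Then

$$w_n+\zeta_0=\zeta_j+\sum_{i\le j}\delta_i(D^i_n-1)v_i+\rho_{jn}.$$

Since $v_j\perp\zeta_j$,

$$|t_j(w_n)-(D^j_n-1)|\le e^j_n+\|\rho_{jn}\|/\delta_j.$$

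If $n\le N_j$, then (3.6) gives $\|\rho_{jn}\|\le\delta_j\tau^j_n$. If $N_{m-1}<n\le N_m$ with $m>j$, then (3.6) and (3.7) give

$$\|\rho_{jn}\|\le\|\zeta_{m-1}-\zeta_j\|+1+B\delta_m+1\le B+4\le\delta_j\tau^j_n.$$

Thus (iv) applies for all $j$ and $n$, and the claim follows by induction on $n$.

For $N_{m-1}<n\le N_m$, the same estimates yield

$$\|w_n+\zeta_0-\zeta_{m-1}\|\le2^{1-m}+B\delta_m+2^{-m}\longrightarrow0.$$

Hence the full orbit converges to $z^*$ weakly but not strongly. This contradicts Lemma 3.1(c). □

**Lemma 3.5** *Given $B\ge1$ and $\varepsilon\in(0,1)$, there is $\eta>0$ such that, for every finitely supported $(\eta,B)$-controlled sequence $\sigma$, the limit $\Lambda\sigma$ exists and $|\Lambda\sigma|\le\varepsilon$.*

*Proof.* We first replace the controlling system by a settled one. Suppose that $\sigma_n=0$ for $n>N$. Choose a timer with $\mu\le\eta$ and $u_n\le1/3$ for $n\le N$. Take $N'>N$ such that $u_n\ge2/3$ for $n\ge N'$. Apply Lemma 3.1(a) up to time $N'$, and add the timer.

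The resulting system is settled, and its slack dominates $|\sigma_n|$. The Lipschitz condition in (3.1) is inherited if both indices are at most $N'$, and is trivial if both exceed $N$. In the remaining case $n\le N<N'<m$,

$$|\sigma_n-\sigma_m|\le\eta r^2\le3\eta r^2|u_n-u_m|.$$

So $\sigma$ is $(K\eta,B+2)$-controlled by a settled system. For small $\eta$, Lemma 3.2 shows that $\Lambda\sigma$ exists.

Suppose that $|\Lambda\sigma|>\varepsilon$ occurs with arbitrarily small control constants. Divide these sequences by $\Lambda\sigma$. They then satisfy

$$\Lambda\sigma=1,\qquad |(A\sigma)_n|\le b:=2M^2B^2/\varepsilon.$$

Dilate their settled systems by $\sqrt{(b+3)/\varepsilon}$, so that

$$(b+3)|\sigma_n|\le s(\xi_n).\tag{3.9}$$

The quantities $\|\xi_0\|+\|z\|$ remain bounded by a fixed constant. The Lipschitz constants and $\sup_n|\sigma_n|$ can still be made arbitrarily small.

We verify the property excluded by Lemma 3.4, with $\mathcal E=c_0$. Given $\eta$, $R$ and $e$, choose $N_0$ such that $e_n\le1$ for $n>N_0$. Choose a timer with small $\mu$ and $u_n\le1/2$ for $n\le N_0$. Its slack is at least $\mu/4$ at these times. Next choose one of the above sequences such that

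$$(b+2+\sup_ke_k)\sup_n|\sigma_n|\le\mu/4,\tag{3.10}$$

and add the timer to its system. If $\mu$ and the control constant are small enough, Lemma 3.2 provides $\Phi$ satisfying (ii).

Put $\tau_n=1$ on the support of $\sigma$ and $\tau_n=R$ elsewhere. If $\sigma_n\ne0$ and $t$ is as in (iv), then $\max\{1,|t|\}\le b+2+e_n$. Hence (3.3) applies, by (3.9) for $n>N_0$ and by (3.10) for $n\le N_0$. It also applies whenever $\sigma_n=0$. Conditions (i)–(iv) therefore hold with a bound independent of $\eta,R,e$, a contradiction. □

**Theorem 3.1** *Let* (1.3) *be strongly convergent in the sense of Definition 1.1, and let $\beta=\lim\beta_n$. For every $\varepsilon>0$ there is $\eta>0$ such that, for every $F\in\mathcal P_\eta$ with zero set $S$ and every $x_0$,*

$$\Big\|\lim_nx_n-P_S(\beta x_0)\Big\|\le\varepsilon\big(\|x_0\|+\|P_S(\beta x_0)\|\big).$$

*In particular, for $F\in\mathcal P_L$, the limit of the method applied to $\lambda F$ tends to $P_S(\beta x_0)$ as $\lambda\downarrow0$.*

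*Proof.* Put $z=P_S(\beta x_0)$ and $\bar x=\lim x_n$. If $x_0=z=0$, the orbit is zero. Otherwise, dilate so that $\|x_0\|+\|z\|=1$. For $\eta\le L_0$, we have $\|\bar x\|\le M$. Define

$$\sigma_n=\langle F(x_n),x_n-z\rangle,\qquad\sigma'_n=\langle F(x_n),x_n-\bar x\rangle.$$

Both sequences are nonnegative and $(K\eta,M+1)$-controlled, by $(F,x_0,z)$ and $(F,x_0,\bar x)$ respectively. The second system is settled.

We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon^2/4$. For small $\eta$, Lemma 3.3 gives switches $\theta,\theta'$ with

$$\limsup_n(A(\theta\sigma))_n\ge-\varepsilon',\qquad|\Lambda(\theta'\sigma')|\le\varepsilon'.$$

The sequences $(1-\theta)\sigma$ and $(1-\theta')\sigma'$ are finitely supported, so Lemma 3.5 applies to them. Consequently,

$$\limsup_n(A\sigma)_n\ge-2\varepsilon',\qquad\Lambda\sigma'\le2\varepsilon'.$$

All the smallness requirements depend only on $\varepsilon$ and the method.

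By (1.3),

$$(A(\sigma'-\sigma))_n=\langle\beta_nx_0-x_n,z-\bar x\rangle\longrightarrow\langle\bar x-\beta x_0,\bar x-z\rangle\ge\|\bar x-z\|^2,$$

where the inequality uses $z=P_S(\beta x_0)$ and $\bar x\in S$. Thus $\|\bar x-z\|^2\le4\varepsilon'=\varepsilon^2$. □

**Corollary 3.1** *If the limit of a strongly convergent method depends only on $x_0$ and $S$, it equals $P_S(\beta x_0)$.*

Indeed, replacing $F$ by $\lambda F$ does not change $S$. The value $\beta=0$ occurs for (1.2), and $\beta=1$ for Halpern's method anchored at $x_0$.

**Theorem 3.2** *Let* (1.3) *be strongly convergent in the sense of Definition 1.1. There is $\mu_0>0$ such that, for every $\mu\in(0,\mu_0)$, the orbit of $F(x)=\mu(x-1)$ from $x_0=0$ satisfies*

$$\sum_{n=1}^\infty|x_n-1|=\infty.$$

*Proof.* Suppose that $\sum_n|p_n(\mu)|<\infty$ for arbitrarily small $\mu$. We verify the property excluded by Lemma 3.4, now with $\mathcal E=\ell^1$. Fix $\eta\le L_0$, $R>0$ and a nonnegative $e\in\ell^1$.

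**Step 1. Slack at a prescribed time.** For $a\in[0,1]$, consider the scalar operator

$$G_a(\xi)=-\eta\max\{-1,\min\{a+\xi_+,1-\xi\}\},$$

started at $0$. It is bounded in absolute value by $\eta$. For $a>0$, it belongs to $\mathcal P_\eta$ and has the single zero $1$.

Fix $n$. The point $\xi_n(a)$ depends continuously on $a$, and $\xi_n(0)=0$. Hence either $\xi_n(1)\le1/2$, or $\xi_n(a)=1/2$ for some $a>0$. Choose $a$ accordingly. In both cases the slack is at least $\eta/16$ within distance $1/4$ of $\xi_n(a)$. Therefore

$$r_n(\xi)=\sqrt\eta\,\big(\tfrac14-|\xi-\xi_n(a)|\big)_+$$

is $\sqrt\eta$-Lipschitz, its square is at most the slack, and $r_n(\xi_n(a))^2=\eta/16$.

**Step 2. The system.** Choose $\mu$ with summable $p_n=p_n(\mu)$ and

$$\mu\Big((M+1)\sum_ne_n+M+1\Big)\le\eta/16.$$

Choose positive $\tau_n$, eventually equal to $R$, such that $\sum_n|p_n|\tau_n\le1$. Put

$$b_n=\mu|p_n|(e_n+\tau_n),\qquad d_n=4\sqrt{b_n/\eta}.$$

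Since $|p_n|\le M+1$, we have $\sum d_n^2\le1$.

Take the direct sum of the timer with parameter $\mu$ and the problems from Step 1, the $n$-th being dilated by $d_n$. Omit those with $d_n=0$. This is a settled $(\eta,2)$-system. Write its variable as $\xi=(u,X^1,X^2,\dots)$ and set

$$\rho(\xi)=\Big(\mu(1-u)^2+\sum_nd_n^2\,r_n(X^n/d_n)^2\Big)^{1/2}.$$

This function is weakly continuous and $\sqrt\eta$-Lipschitz. Moreover, $\rho^2\le s$, and at time $n$ we have $\rho(\xi_n)^2\ge\mu p_n^2+b_n$.

**Step 3. The coupling.** Define

$$g(\xi,t)=\min\{\sqrt\eta\,\rho(\xi),\ \rho(\xi)^2/|t|\},$$

using the first expression when $t=0$. Where the second expression is the smaller one, its partial derivatives in $\rho$ and $t$ are bounded by $2\sqrt\eta$ and $\eta$. Thus $g$ is $3\eta$-Lipschitz, and $|t|g\le s$.

Let $\Phi(\xi,t)$ be the projection of $\mu(1-u)$ onto the interval with endpoints $\pm\min\{\eta,g(\xi,t)\}$. Put $\sigma_n=\mu p_n$, so that $(A\sigma)_n=1-p_n$. If $|t+p_n|\le e_n+\tau_n$, then

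$$|\sigma_n|\le\eta,\qquad|\sigma_n|\le\sqrt\eta\,\rho(\xi_n),\qquad|t||\sigma_n|\le\mu p_n^2+b_n\le\rho(\xi_n)^2.$$

Hence $\Phi(\xi_n,t)=\sigma_n$. After replacing $\eta$ by $\eta/3$, conditions (i)–(iv) hold with $B=M+2$. This contradicts Lemma 3.4. □

**Corollary 3.2** *No method that stores finitely many vectors and repeats one fixed finite list of evaluations and real linear combinations is strongly convergent in the sense of Definition 1.1.*

*Proof.* On a scalar affine problem, the errors at each position in the list satisfy a linear recurrence with constant coefficients. If they tend to zero, they do so geometrically. □

We next show that Theorem 3.2 does not extend to adaptive coefficients. The alternative between a divergent anchoring sum and summable residuals is also used by He et al. [16] for nonexpansive mappings. The following rule applies it to (1.1), storing only two additional integers.

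**Algorithm 3.1**

**Initialization** Choose $\{\lambda_n\}$ in a compact subinterval of $(0,\min\{1/(2c_1),1/(2c_2)\})$ and $x_1\in C$. Set $n=j=m=1$.

**Step 1** Compute $y_n$ and $t_n$ by (1.1).

**Step 2** If $\|x_n-t_n\|\le j/m^2$, set $\alpha_n=0$ and increase $m$ by one. Otherwise, set $\alpha_n=1/(j+1)$, increase $j$ by one, and reset $m=1$.

**Step 3** Put $x_{n+1}=P_C[(1-\alpha_n)t_n]$, increase $n$ by one, and return to Step 1.

**Theorem 3.3** *Assume* (A1)–(A4) *and $S=EP(f,C)\ne\emptyset$. Then Algorithm 3.1 converges strongly to a point of $S$. If the error bound*

$$\operatorname{dist}(x_n,S)\le\Gamma\|x_n-y_n\|\qquad(n\ge1)$$

*holds for some $\Gamma$, then only finitely many $\alpha_n$ are nonzero and the convergence is R-linear.*

*Proof.* Put $z=P_S0$ and $e_n^2=\|x_n-y_n\|^2+\|y_n-t_n\|^2$. By Lemma 2.4, there is $\kappa>0$ such that

$$\|t_n-v\|^2\le\|x_n-v\|^2-\kappa e_n^2\qquad(v\in S).\tag{3.11}$$

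Induction gives $\|x_n-z\|\le D:=\max\{\|x_1-z\|,\|z\|\}$. The first inequality of Lemma 2.4 and (A4) show that, if $e_{n_i}\to0$, every weak cluster point of $\{t_{n_i}\}$ belongs to $S$.

**Case 1.** Finitely many $\alpha_n$ are nonzero. The test in Step 2 gives $\sum\|x_{n+1}-x_n\|<\infty$, and (3.11) gives $e_n\to0$. Hence $\{x_n\}$ converges strongly to a solution.

**Case 2.** Infinitely many $\alpha_n$ are nonzero. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For each $\varepsilon>0$, there is $K_\varepsilon$ such that

$$\langle-z,t_n-z\rangle\le\varepsilon+K_\varepsilon e_n^2\qquad(n\ge1).$$

Otherwise, a sequence of violations would give $v\in S$ with $\langle-z,v-z\rangle\ge\varepsilon$, contrary to $z=P_S0$. For large $n$, we obtain

$$\begin{aligned}
\|x_{n+1}-z\|^2&\le(1-\alpha_n)\big[\|x_n-z\|^2-(\kappa-2\alpha_nK_\varepsilon)e_n^2\big]+2\alpha_n\varepsilon+\alpha_n^2\|z\|^2\\
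&\le(1-\alpha_n)\|x_n-z\|^2+3\alpha_n\varepsilon.
\end{aligned}$$

Thus $\limsup\|x_n-z\|^2\le3\varepsilon$, and $x_n\to z$.

Under the error bound, (3.11) gives $\operatorname{dist}(t_n,S)\le q\operatorname{dist}(x_n,S)$ for some $q\in(0,1)$. With $m$ denoting the current counter,

$$\|x_n-t_n\|\le2\operatorname{dist}(x_n,S)\le2Dq^{m-1}.$$

The test therefore always succeeds once $j\ge2D\sup_m m^2q^{m-1}$, so Case 1 occurs. From then on, $\|x_{n+1}-x_n\|$ is bounded by a geometric sequence. □

## 4. Applications

We apply the same ideas to fixed point problems. A mapping $T:H\to H$ is a *cutter* if

$$\langle x-Tx,\,Tx-z\rangle\ge0\qquad(x\in H,\ z\in\operatorname{Fix}T).$$

Its fixed point set is closed and convex [4]. Metric projections are cutters. So is $(I+U)/2$ for every quasi-nonexpansive $U$, including the constrained extragradient mapping preceded by $P_C$. If $U:H\to H$ is a $\kappa$-strict pseudo-contraction, then $I+\frac{1-\kappa}2(U-I)$ is a cutter.

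Every prescribed linear combination of $x_0$, earlier iterates and their images can be written as

$$x_n=\beta_nx_0-\sum_{k<n}h_{nk}g_k,\qquad g_k=x_k-T_kx_k.\tag{4.1}$$

We replace Definition 1.1 by the following hypothesis on the real coefficients.

**(M)** Let $C_n\subset H$ be closed convex sets with nonempty intersection $S$. Suppose that $y_i\in C_{n_i}$, $n_i\to\infty$ and $y_i\rightharpoonup y$ imply $y\in S$. Then, for every $x_0$, the iteration (4.1) with $T_n=P_{C_n}$ converges strongly to a point of $S$.

Thus (M) asks for convergence when the projections are onto outer approximations converging in the sense of Mosco. Halpern's coefficients satisfy it.

**Theorem 4.1** *Assume* (M). *Then $\beta=\lim_n\beta_n$ and $a_k=\lim_nh_{nk}$ exist. There are numbers $\varepsilon_N\to0$, depending only on the coefficients, with the following property. If $T_n$ are cutters and* (4.1) *converges strongly to $\bar x\in S=\bigcap_n\operatorname{Fix}T_n$, then*

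$$\|\bar x-P_Su_N\|\le\varepsilon_N\big(\|x_0\|+\operatorname{dist}(0,S)\big),\qquad u_N=\beta x_0-\sum_{k\le N}a_kg_k.$$

*Proof.* Taking $C_n=H$ proves that $\beta$ exists. Call $(x_0,\{g_n\},z)$ a *chain* if the points given by the first formula in (4.1) satisfy

$$s_n:=\langle g_n,x_n-g_n-z\rangle\ge0\qquad(n\ge1).$$

Its *size* is $\|x_0\|+\|z\|$, and it is *settled* if $x_n\to z$. Always $\|g_n\|\le\|x_n-z\|$ and $s_n\le\|x_n-z\|^2/4$. Chains can be dilated and summed as before.

**Step 1. Three consequences of (M).** Any chain can be made settled without changing $g_1,\dots,g_N$. For $n\le N$, take $C_n$ to be the segment joining $z$ to $x_n-g_n$. For $n>N$, take $C_n=\{z\}$.

There is $M\ge1$ such that every chain satisfies

$$\|x_n\|\le M(\|x_0\|+\|z\|).\tag{4.2}$$

Otherwise, choose chains of sizes $2^{-j}$ that reach norms exceeding $j$, and settle each after that time. The products of the corresponding sets $C_n$ satisfy the assumptions of (M) but produce an unbounded orbit.

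Finally, we have the following convergence principle.

**(W)** If $g_n\to0$ and every weak cluster point of $\{x_n\}$ can serve as $z$, then the chain converges strongly.

To see this, let $Z$ be the closed convex hull of the cluster points and put $C_n=\operatorname{conv}(Z\cup\{x_n-g_n\})$. Then $P_{C_n}x_n=x_n-g_n$, and (M) applies with $S=Z$.

**Step 2. Absolute estimates.** Consider a chain of size at most $1$, so that $s_n\le M^2$. Let $|\sigma_n|\le s_n$, and append the scalar component $-\sigma_n/(3M)$ to $g_n$. The new coordinate of the orbit is $w_n=(A\sigma)_n/(3M)$. Whenever $|w_n|,|w^*|\le M$, the new slack relative to $(z,w^*)$ is at least

$$s_n\big(1-\tfrac23-\tfrac19\big)\ge0.$$

Induction now gives $|w_n|\le M$: keep the enlarged $g_k$ for $k<n$, set the later ones to zero, and apply (4.2) with $w^*=0$. Choosing the signs of $\sigma$, we obtain

$$\sum_k|h_{nk}|s_k\le3M^2,\tag{4.3}$$

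where $h_{nk}=0$ for $k\ge n$.

If the original chain is settled, (W) shows that $A\sigma$ converges for every $|\sigma|\le s$. Schur's theorem [17] states that a weakly Cauchy sequence in $\ell^1$ converges in norm. Hence the rows $(h_{nk}s_k)_k$ converge in $\ell^1$.

For each $k$, there is a settled scalar chain of size $1$ with $s_k>0$. Take $x_0=0$, $z=1$, $g_i=0$ for $i<k$ and $g_k=-1/2$, and then settle it. Thus all $a_k$ exist, and every settled chain satisfies

$$\sum_k|h_{nk}-a_k|s_k\longrightarrow0.\tag{4.4}$$

**Step 3. Uniform decay of the tail.** Let $\omega_N$ be the supremum of $\sum_{k>N}|a_k|s_k$ over chains of size at most $1$. By (4.3), $\omega_N\le3M^2$. We claim that $\omega_N\to0$.

Otherwise, $\omega_N>\varepsilon$ for all $N$ and some $\varepsilon>0$. Beyond any given time, we can then find a finitely supported $\sigma$ and a settled chain of size at most $1$ such that $\varepsilon|\sigma_n|\le s_n$ and $\Lambda\sigma=1$. Both $|\sigma_n|$ and $|(A\sigma)_n|$ are at most $b=3M^2/\varepsilon$.

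Using Lemma 2.3, choose such sequences $\sigma^j$, supported in successive intervals $(N_{j-1},N_j]$, with

$$\sum_{i\le j}\delta_i|(A\sigma^i)_n-1|\le\delta_{j+1}\qquad(n>N_j).$$

Sum their chains, dilating the $j$-th by $\delta_j$. Fix $\kappa>0$ with $\kappa^2(2b+2)\le\varepsilon$. For $N_{j-1}<n\le N_j$, append the component $-\kappa\delta_j\sigma^j_nv_j$ to $g_n$. The new coordinate satisfies

$$\|w_n+\kappa\zeta_0-\kappa\zeta_j\|\le\kappa\delta_j(b+2).$$

Append $-\kappa\zeta_0$ to the reference point. Since $v_j\perp\zeta_j$, the total slack is at least

$$\delta_j^2\big(s^j_n-\kappa^2(2b+2)|\sigma^j_n|\big)\ge0.$$

We have obtained a chain with $g_n\to0$ that converges to its reference point weakly but not strongly. This contradicts (W).

**Step 4. Positivity of the remainder.** Every chain with $s_n\to0$ satisfies

$$\limsup_n\sum_k(h_{nk}-a_k)s_k\ge0.\tag{4.5}$$

We may assume that its size is at most $1$. If (4.5) fails, there is $\varepsilon>0$ such that $\limsup_n\sum_{k>N}h_{nk}s_k<-\varepsilon$ for all large $N$. Given $m$, choose $N_1<\dots<N_{m+1}$ such that $s_k\le1/m$ for $k>N_1$ and

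$$\sum_{k>N_j}h_{nk}s_k\le-\varepsilon\qquad(n\ge N_{j+1},\ j\le m).$$

Put $\tau_k=s_k\,\#\{j\le m:N_j<k\}$. Then $0\le\tau_k\le1$. By (4.3), $(A\tau)_n\le3M^2$ for all $n$, while eventually $(A\tau)_n\le-m\varepsilon$. Thus $(0,-\tau,3M^2+1)$ is a scalar chain. For large $m$, it contradicts (4.2).

**Step 5. Identification of the limit.** By dilation, assume that $\|x_0\|+\operatorname{dist}(0,S)=1$; the case of zero is trivial. Then $\|\bar x\|\le M$. Also $\|u_N\|\le M$, because $u_N$ is the limit obtained by setting $g_k=0$ for $k>N$.

Put $z=P_Su_N$, so that $\|z\|\le M+1$. Let $s_k$ and $s'_k$ be the slacks relative to $z$ and $\bar x$. Both chains have size at most $3M$, and both slack sequences tend to zero. Since $s'_k-s_k=\langle g_k,z-\bar x\rangle$, we obtain

$$\begin{aligned}
\|z-\bar x\|^2&\le\langle u_N-\bar x,z-\bar x\rangle\\
&=\lim_n\sum_k(h_{nk}-a_k)(s'_k-s_k)+\sum_{k>N}a_k(s'_k-s_k)\\
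&\le18M^2\omega_N.
\end{aligned}$$

The last inequality uses (4.4) for $s'$ and (4.5) for $s$. Take $\varepsilon_N=M\sqrt{18\omega_N}$. □

**Remark 4.1** Under (M), the limit is therefore uniformly approximated by the projection of a point computed from the first $N$ evaluations. That projection is the limit of Halpern's method with anchor $u_N$, whenever its usual convergence assumptions hold. Theorem 4.1 gives a necessary form of the limit; it does not assert that the existence of the $a_k$ implies convergence.

## 5. Examples

**Example 5.1** The small step size in Theorem 3.1 cannot be omitted. Fix $a>0$, compute $u=x_0-aF(x_0)$, and run (1.2) with the origin translated to $u$. This is a strongly convergent method with $\beta=1$ and limit $P_Su$. For $F(x)=-\mu(1-x)_+$ and $x_0=0$, its limit is $\max\{1,a\mu\}$, whereas $P_Sx_0=1$. Since $a$ is arbitrary, the number $\eta$ in Theorem 3.1 must depend on the method.

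**Example 5.2** Theorem 3.2 is sharp. Apply (1.2) to $F(x)=\mu(x-1)$, with starting point $0$ and constant step $\lambda$ satisfying $0<\lambda\mu<1$. Put $q=1-\lambda\mu+\lambda^2\mu^2$ and $d_n=\alpha_n\gamma_n$. The error $e_n=1-x_n$ satisfies

$$e_{n+1}=[\alpha_n(1-\gamma_n)+(1-\alpha_n)q]\,e_n+d_n.$$

If $d_{n+1}/d_n\to1$, then $e_n/d_n\to1/(1-q)$, and the errors at the points $y_n$ have the same order. Thus every positive nonsummable null sequence with consecutive ratios tending to $1$ occurs as an order of convergence, for example $1/(n\log n)$.

On the same problem, $|x_n-y_n|=\lambda\mu|x_n-1|$. Algorithm 3.1 therefore converges geometrically, eventually with the extragradient ratio $q$.

## 6. Conclusion

For methods with prescribed real coefficients, strong convergence on $\mathcal P_L$ forces two features of the non-convex combination in [5]: nearest-point selection in the small-step limit, and nonsummable errors on weak scalar linear problems. Negative weights and unlimited memory remove neither feature. Adaptive coefficients can remove the second. Under hypothesis (M), the limit is given by projections of explicit anchors. We have not decided whether Theorems 3.1 and 3.2 remain true, for arbitrary real coefficients, when convergence is assumed only for monotone or pseudomonotone operators.
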